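\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assum}{\textbf{A}\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\Ps}{\mathrm{P}_{\!\star}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\upi}{\underline{\pi}}

\title{Gaussian Approximation for Asynchronous Q-learning\\ without Ergodicity}
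\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averaged asynchronous Q-learning on a countable state space when the behavior chain is recurrent but need not have a stationary distribution. Step sizes and averages are indexed by the visits to each state--action pair. Under two one-step regularity conditions, we approximate the accumulated error by a Brownian motion. The bound involves neither the number of states, nor the minimal visitation probability, nor a mixing or hitting time. Under a local coverage condition, it gives a rate arbitrarily close to $m^{-1/6}$ over hyper-rectangles, where $m$ is the number of visits. When the optimality gap is positive, we find a necessary and sufficient condition for the central limit theorem to hold from every bounded initialization: the asymptotic variance is finite, and the optimal policy spends discounted time $o(\sqrt\epsilon)$ at pairs of relative frequency at most $\epsilon$. This condition can hold for a null recurrent chain and fail for a geometrically ergodic one. We also bound all moments of the last iterate.
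\end{abstract}

\section{Introduction}

This paper concerns the distribution of the error of asynchronous Q-learning \cite{WD}. The algorithm follows one trajectory of a Markov decision process (MDP). It solves the Bellman equation
\[
Q^\star=r+\gamma\rP V^\star,\qquad V^\star(s)=\max_a Q^\star(s,a),
\]
by updating, at each step, the single entry that has just been visited. The classical convergence theorems for finite MDPs \cite{WD,Tsi} ask only that the trajectory visit every state--action pair infinitely often.

The distributional theory asks for much more. For the Polyak--Ruppert average $\bar Q_n$ of the iterates \cite{Rup,PJ}, the limit
\begin{equation}\label{eq:classical}
\sqrt n\,(\bar Q_n-Q^\star)\xrightarrow{d}\mathcal N(0,\Sigma_\infty)
\end{equation}
has been proved for finite state spaces and uniformly ergodic behavior chains \cite{Liu1,RSUN,Liu2}. Rubtsov, Samsonov, Ulyanov and Naumov \cite{RSUN} obtained the rate $n^{-1/6}$ in \eqref{eq:classical} over hyper-rectangles, with an explicit dependence on the dimension that is polylogarithmic. Their constants, however, contain powers of the mixing time and of $1/\mu_{\min}$, where $\mu_{\min}$ is the smallest stationary probability of a pair. Since $1/\mu_{\min}$ is at least the number of pairs, the bound becomes informative only after the whole MDP has been explored many times. It does not apply to a queue, where $\mu_{\min}=0$, or to an infinite grid, where there is no stationary distribution.

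We ask what is actually needed for Q-learning to be asymptotically normal. We find that the relevant property is local. It concerns how often the behavior chain visits the pairs that the optimal policy reaches from the pair of interest. Ergodicity is neither necessary nor sufficient.

\paragraph{Contributions} Let $\bar Q_m(x)$ be the average of the iterates over the first $m$ visits to a pair $x$. We use polynomial step sizes indexed by the number of visits.
\begin{itemize}
\item Theorem~\ref{th:strong} couples the processes $j\mapsto j(\bar Q_j(x)-Q^\star(x))$, jointly in $x$, with Brownian motions. The bound is non-asymptotic, and recurrence is its only global assumption on the irreducible behavior chain. Corollary~\ref{cor:rect} deduces a bound over hyper-rectangles which is polylogarithmic in the number of \emph{queried} pairs and does not involve the size of the MDP.
\item Theorem~\ref{th:iff} gives a sufficient condition for the central limit theorem (CLT), and shows that it is necessary when the optimality gap is positive. Under this condition, the CLT normalized by the observed number of visits also holds at deterministic times, even for null recurrent chains.
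\item Theorem~\ref{th:moments} bounds all moments of the last iterate in terms of the same local quantities.
\end{itemize}

\paragraph{Related works}
Sup-norm error bounds for asynchronous Q-learning in finite MDPs were obtained in \cite{EM,QW,LCCWC}. Recently, Peng \cite{Peng1,Peng2} replaced the mixing time in such bounds by an additive hitting-time term. The maximal hitting time is still a global quantity, and it is infinite on every infinite state space. Step sizes indexed by visit counts are classical \cite{WD,EM}.

A functional CLT for synchronous Q-learning is due to \cite{LYLZJ}. In the asynchronous case, Liu \cite{Liu1} proved the rate $n^{-1/6}$ in Wasserstein distance, and later the sharp rate $n^{-1/4}$ \cite{Liu2}. These results and \cite{RSUN} treat finite, uniformly ergodic models. The CLT of \cite{BCDKM} for stochastic approximation allows noise on a general state space, but requires a finite-dimensional parameter and a strong drift condition. We know of no earlier CLT for tabular Q-learning with infinitely many states or null recurrent data.

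Normalization by the number of regenerations is familiar in the statistics of null recurrent chains \cite{KT,HL}. Our coverage condition is a weak-type relative of the Borisov--Durst condition $\sum_y\sqrt{\mu(y)}<\infty$ for empirical measures on countable sets \cite{Dud}. In the proof, summation by parts and the separation of the greedy term follow \cite{PJ,RSUN}. The main change is that we do not solve a Poisson equation on the whole space. We compare the visit counts of neighboring pairs and sum the resulting errors along a path of the optimal policy.

\paragraph{Notations}
We write $\|\cdot\|_q$ for the $L^q$ norm and $H=(1-\gamma)^{-1}$. Unless stated otherwise, constants $C$ and those implied by $\lesssim$ depend only on $\gamma$, $\|Q_0\|_\infty$, the parameters in A\ref{a1}--A\ref{a3}, and the exponents in the statement at hand. For a random variable $X$ and a number $a$,
\[
X=\cO(a)\quad\text{means}\quad \|X\|_q\le Cq^Ca\ \text{ for all }q\ge1.
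\]
Such bounds can be multiplied, by H\"older's inequality. They can be summed over countable families with common constants, by Minkowski's inequality.

\section{Main results}

We begin with a fact on visit counts, which takes the place of a mixing assumption. The results on Q-learning are stated in Sections~\ref{sec:gar} and~\ref{sec:mom}.

\subsection{Visit counts of a recurrent chain}

Let $(x_t)_{t\ge0}$ be an irreducible recurrent Markov chain on a countable set $\X$, with kernel $\mathrm K$ and arbitrary starting point. Its invariant measure $\mu$ is unique up to a factor and may have infinite mass. Let $N_t(x)$ be the number of visits to $x$ before time $t$, and let $\tau_k(x)$ be the time of the $k$-th visit. The ratio $\mu_x(y)=\mu(y)/\mu(x)$ is the mean number of visits to $y$ in an excursion from $x$. Let $e(x,y)$ be the probability that such an excursion visits $y$, with $e(x,x)=1$, and put
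\[
R(x,y)=\frac1{\mu(x)e(x,y)}.
\]

\begin{lemma}\label{lem:clock}
The function $R$ is symmetric, satisfies the triangle inequality, and
\begin{equation}\label{eq:R}
\frac1{\min\{\mu(x),\mu(y)\}}\le R(x,y)\le\frac1{\mu(x)\mathrm K(x,y)}.
\end{equation}
For every $u>0$, with absolute constants,
\[
\max_{1\le j\le u\mu(x)+1}\Big|\frac{N_{\tau_j(x)}(y)}{\mu(y)}-\frac j{\mu(x)}\Big|=\cO\Big(\sqrt{uR(x,y)}+R(x,y)\Big).
\]
\end{lemma}

The proof uses standard excursion theory and is given in Appendix~\ref{app:aux}. By \eqref{eq:R}, the counts of two neighbors agree, after normalization, as soon as the transition between them has been used many times. The rest of the chain plays no role.

\subsection{Specification to Q-learning}

Consider a discounted MDP $(\cS,\cA,\rP,r,\gamma)$ with $\gamma\in(0,1)$, and put $\X=\cS\times\cA$. The pairs $x_t=(s_t,a_t)$ are generated from an arbitrary $x_0$ by $s_{t+1}\sim\rP(\cdot\mid x_t)$ and $a_{t+1}\sim\pi_b(\cdot\mid s_{t+1})$.

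\begin{assum}\label{a1}
The set $\cS$ is countable, $\cA$ is finite, and $r:\X\to[0,1]$ is deterministic. There is $B<\infty$ such that $\sum_s\rP(s\mid x)^{1/3}\le B$ for all $x\in\X$.
\end{assum}

The last condition holds with $B=D^{2/3}$ if every pair has at most $D$ successors. It also allows unbounded jumps, such as Poisson or geometric arrivals.

\begin{assum}\label{a2}
The chain $(x_t)$ is irreducible and recurrent, and $\pi_b(a\mid s)\ge\upi>0$ for all $(s,a)$.
\end{assum}

\begin{assum}\label{a3}
The step sizes are $\alpha_k=c_0(k+k_0)^{-\omega}$ for $k\ge1$, where $\omega\in(1/2,1)$, $c_0>0$, $k_0\ge0$ and $\alpha_1<1$.
\end{assum}

The algorithm starts from a bounded deterministic $Q_0$. If time $t$ is the $k$-th visit to $x_t$, it sets
\begin{equation}\label{eq:update}
Q_{t+1}(x_t)=(1-\alpha_k)Q_t(x_t)+\alpha_k\big(r(x_t)+\gamma V_t(s_{t+1})\big),\qquad V_t(s)=\max_aQ_t(s,a),
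\end{equation}
and leaves the other entries unchanged. Write $Q^k(x)$ for the entry at $x$ after $k$ updates. The averaged estimator is
\[
\bar Q_m(x)=\frac1m\sum_{k=0}^{m-1}Q^k(x).
\]
Only visited pairs need to be stored. By induction, $\|Q_t\|_\infty\le\max\{H,\|Q_0\|_\infty\}$.

Fix a deterministic optimal policy $\pi^\star$. Its transition kernel on $\X$ and its discounted occupation kernel are
\[
\Ps(x,(s,a))=\rP(s\mid x)\one\{a=\pi^\star(s)\},\qquad \rho=\sum_{h\ge0}\gamma^h\Ps^h .
\]
We write $(y_h)_{h\ge0}$ for a chain with kernel $\Ps$, and $\E_\star$ for the expectation over it. The Bellman noise is $\varepsilon_t=\gamma(V^\star(s_{t+1})-\rP V^\star(x_t))$, and $\sigma^2(x)$ is its variance given $x_t=x$. The local optimality gap is
\[
\kappa(s)=\min\Big\{1,\ \min_{a\ne\pi^\star(s)}\big(V^\star(s)-Q^\star(s,a)\big)\Big\},
\]
and $\kappa(y)=\kappa(s)$ for $y=(s,a)$. Finally, we fix
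\begin{equation}\label{eq:beta}
\beta\in(0,1/4]\quad\text{with}\quad\gamma\,(2B^{3/2}/\upi)^\beta<1,\qquad\text{and put}\quad\nu=1/\beta .
\end{equation}

\begin{remark}\label{rem:eval}
The \emph{evaluation recursion} is \eqref{eq:update} with $V_t(s)=Q_t(s,\pi^\star(s))$. For any reward $r':\X\to[0,1]$ its fixed point is $\rho r'$. The proofs of Theorems~\ref{th:strong} and~\ref{th:moments} apply to it with $\kappa\equiv1$, because no action competes with $\pi^\star(s)$.
\end{remark}

\subsection{Gaussian approximation for Q-learning}\label{sec:gar}

Our bounds are expressed through
\begin{equation}\label{eq:E}
v(x)=\sum_y\frac{\rho(x,y)^2\sigma^2(y)}{\mu_x(y)},\qquad
\cE_p(x,m)=\sum_y\rho(x,y)\min\Big\{1,\big(m\mu_x(y)\kappa(y)^\nu\big)^{-p}\Big\}.
\end{equation}
In a finite MDP with $\mu$ normalized to a probability, $v(x)=\mu(x)\Sigma_\infty(x,x)$, with $\Sigma_\infty$ as in \eqref{eq:classical}. The number $m\mu_x(y)$ is the mean number of samples collected at $y$ during $m$ excursions from $x$. Thus $\cE_p$ weights the lack of data at $y$ by the influence of $y$ on $Q^\star(x)$.

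\begin{theorem}\label{th:strong}
Assume A\ref{a1}--A\ref{a3} and let $1/2<p<\min\{\omega,1-\omega/2\}$. The trajectory can be constructed together with independent standard Brownian motions $(W_y)_{y\in\X}$ so that, for all $x\in\X$ and $m,q\ge1$,
\[
\Big\|\max_{1\le j\le m}\big|j(\bar Q_j(x)-Q^\star(x))-Z_{x,m}(j)\big|\Big\|_q\le Cq^C\,m\,\cE_p(x,m),
\]
where
\[
Z_{x,m}(j)=\sum_{y:\ m\mu_x(y)\ge1}\frac{\rho(x,y)}{\mu_x(y)}\,W_y\big(j\sigma^2(y)\mu_x(y)\big).
\]
\end{theorem}

The process $Z_{x,m}$ is a Brownian motion. Its variance per unit time, $v_m(x)$, increases to $v(x)$ as $m\to\infty$.

\begin{proof}
For each $y$, Skorokhod's embedding gives times $0=\theta_0(y)\le\theta_1(y)\le\cdots$ such that the increments of $W_y$ between them are independent copies of the Bellman noise at $y$. The increments of $\theta_k(y)$ are i.i.d.\ with mean $\sigma^2(y)$, and are dominated by the Brownian exit time from $[-H,H]$. Draw the state that follows the $k$-th visit to $y$ from its conditional law given the $k$-th noise value, and draw the actions independently. The resulting trajectory has the required law, and
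\begin{equation}\label{eq:M}
M_T(y):=\frac1{\mu(y)}\sum_{t<T}\one\{x_t=y\}\varepsilon_t=\frac{W_y(\theta_{N_T(y)}(y))}{\mu(y)}.
\end{equation}

Fix $x=o$, normalize $\mu(o)=1$, and put $T_j=\tau_{j+1}(o)$ and $G=\{y:R(o,y)\le m\}$. Lemma~\ref{lem:linear} provides weights $0\le\rho_G(y)\le\rho(o,y)$, supported on $G$, such that
\begin{gather}
\max_{j\le m}\Big|j(\bar Q_j(o)-Q^\star(o))-\sum_y\rho_G(y)M_{T_j}(y)\Big|=\cO(m\cE_p(o,m)),\label{eq:lin1}\\
\sum_y\big(\rho(o,y)-\rho_G(y)\big)+\sum_y\rho_G(y)\Big(\frac{R(o,y)}m\Big)^{2/3}\lesssim\cE_p(o,m).\label{eq:lin2}
\end{gather}
Take $y\in G$, and put $k=m\mu(y)$ and $\delta=R(o,y)/m$. Then $1/k\le\delta\le1$ by \eqref{eq:R}. Lemmas~\ref{lem:clock} and~\ref{lem:horizon} and Bernstein's inequality give
\[
\max_{j\le m}\big|\theta_{N_{T_j}(y)}(y)-j\sigma^2(y)\mu(y)\big|=\cO(\sqrt k+k\sqrt\delta)=\cO(k\sqrt\delta).
\]
Both times in this difference are $\cO(k)$. By scaling, the $1/3$-H\"older seminorm of $W_y$ on $[0,t]$ is $\cO(t^{1/6})$. Using Lemma~\ref{lem:horizon} again, we get
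\[
\max_{j\le m}\Big|M_{T_j}(y)-\frac{W_y(j\sigma^2(y)\mu(y))}{\mu(y)}\Big|=\cO\big(mk^{-1/2}\delta^{1/6}\big)=\cO(m\delta^{2/3}).
\]
Moreover, $\max_{j\le m}|W_y(j\sigma^2(y)\mu(y))|/\mu(y)=\cO(m)$ whenever $m\mu(y)\ge1$. By \eqref{eq:lin2}, replacing the sum in \eqref{eq:lin1} with $Z_{o,m}(j)$ therefore costs $\cO(m\cE_p(o,m))$.
\end{proof}

Let $d_K$ denote the largest difference between the probabilities that two laws assign to a hyper-rectangle.

\begin{corollary}\label{cor:rect}
In the setting of Theorem~\ref{th:strong}, let $x^1,\dots,x^d$ be pairs such that
\[
\Gamma=\max_i\sum_y\rho(x^i,y)\big(\mu_{x^i}(y)\kappa(y)^\nu\big)^{-2/3}<\infty,\qquad\underline v=\min_iv(x^i)>0.
\]
Put $\Sigma_{ij}=\min\{\mu(x^i),\mu(x^j)\}\sum_y\rho(x^i,y)\rho(x^j,y)\sigma^2(y)/\mu(y)$. Then
\[
d_K\Big(\sqrt m\big(\bar Q_m(x^i)-Q^\star(x^i)\big)_{i\le d},\ \mathcal N(0,\Sigma)\Big)\le\frac{C\,\Gamma\log^C(edm)}{\sqrt{\underline v}\;m^{p-1/2}}.
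\]
For $\omega=2/3$, the exponent $p-1/2$ can be taken arbitrarily close to $1/6$.
\end{corollary}

\begin{proof}
We have $\Gamma\ge1$ and $\cE_p(x^i,m)\lesssim\Gamma m^{-p}$. Extend the sum defining $Z_{x^i,m}(m)/\sqrt m$ to all $y$. This produces a vector with law $\mathcal N(0,\Sigma)$. The added Gaussian term has standard deviation at most
\[
H\sum_{y:\ m\mu_{x^i}(y)<1}\rho(x^i,y)\mu_{x^i}(y)^{-1/2}\le H\Gamma m^{-1/6}.
\]
So each coordinate of the coupling error is $\cO(\Gamma m^{1/2-p})$. Markov's inequality with $q=\log(edm)$ bounds all coordinates by $Cq^C\Gamma m^{1/2-p}$, outside an event of probability $1/m$. By Nazarov's inequality \cite{CCK}, moving all faces of a hyper-rectangle by $\delta$ changes its $\mathcal N(0,\Sigma)$ measure by at most $C\delta\sqrt{\log(ed)/\underline v}$. The term $1/m$ is absorbed because $\sqrt{\underline v}\lesssim\Gamma$.
\end{proof}

We now determine when the CLT holds. Define
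\[
\mm_x(\epsilon)=\sum_y\rho(x,y)\one\{\mu_x(y)\kappa(y)^\nu\le\epsilon\},
\]
and consider the condition
\begin{equation}\label{eq:C}
v(x)<\infty\qquad\text{and}\qquad\mm_x(\epsilon)=o(\sqrt\epsilon)\quad\text{as }\epsilon\downarrow0.\tag{C}
\end{equation}
If $\inf_s\kappa(s)>0$, which is the gap assumption of \cite{RSUN}, the factor $\kappa(y)^\nu$ can be deleted without changing \eqref{eq:C}.

\begin{theorem}\label{th:iff}
Assume A\ref{a1}--A\ref{a3} and fix $x\in\X$.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:C} holds, and let $Q_0$ be bounded. Then the process
\[
t\mapsto m^{-1/2}\lfloor mt\rfloor\big(\bar Q_{\lfloor mt\rfloor}(x)-Q^\star(x)\big),\qquad t\in[0,1],
\]
converges in law to $\sqrt{v(x)}\,W$, where $W$ is a standard Brownian motion. Moreover, as the length $n$ of the trajectory tends to infinity,
\begin{equation}\label{eq:dettime}
\sqrt{N_n(x)}\,\big(\bar Q_{N_n(x)}(x)-Q^\star(x)\big)\xrightarrow{d}\mathcal N(0,v(x)).
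\end{equation}
\item[(b)] Suppose that $\inf_s\kappa(s)>0$. If $\sqrt m(\bar Q_m(x)-Q^\star(x))$ converges in law to the same limit for every constant function $Q_0$, then \eqref{eq:C} holds.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:iff}.

\paragraph{Discussion}
When $v(x)>0$, part (a) and the continuous mapping theorem justify the random scaling method of \cite{LLSS,LYLZJ}:
\[
\frac{m(\bar Q_m(x)-Q^\star(x))}{\big(m^{-1}\sum_{j\le m}j^2(\bar Q_j(x)-\bar Q_m(x))^2\big)^{1/2}}\xrightarrow{d}\frac{W(1)}{\big(\int_0^1(W(t)-tW(1))^2\,dt\big)^{1/2}}.
\]
This gives a confidence interval computed from the iterates at $x$ alone. The user need not know whether the chain has a stationary distribution. Two examples illustrate condition \eqref{eq:C}.

\begin{example}[Ergodicity is not necessary]
Let $\cS=\mathbb Z^2$, with four actions chosen uniformly by $\pi_b$. An action moves the state one step in its own direction with a fixed probability, and in a uniformly random direction otherwise. The behavior chain is a simple random walk, so it is null recurrent and $\mu$ is constant. Draw the rewards $r(s,a)$ once, independently and uniformly from $[0,1]$.

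Suppose $\kappa(s)\le\epsilon<1$. Then some action $a$ with $V^\star(s)-Q^\star(s,a)\le\epsilon$ can be removed at $s$ without changing $V^\star$. This confines $r(s,a)$ to an interval of length $\epsilon$ determined by the other rewards, so $\Pb(\kappa(s)\le\epsilon)\le4\epsilon$. By the Borel--Cantelli lemma, $\inf_s(1+|s|)^3\kappa(s)>0$ almost surely. On the other hand, $\rho(x,\cdot)$ decays exponentially with the distance from $x$. Hence, for almost every reward function, $\Gamma<\infty$ for every finite set of pairs and \eqref{eq:C} holds at every pair.

Step sizes indexed by the global time, as in \cite{RSUN}, cannot be used here. Since $\Pb(x_t=x)=O(1/t)$, the sum $\sum_{t\ge1}t^{-\omega}\one\{x_t=x\}$ is almost surely finite, so the initialization is never forgotten.
\end{example}

\begin{example}[Ergodicity is not sufficient]
Let $\cS=\{0,1,\dots\}$. Action $1$ leads from $s$ to $s$ or $s+1$ with equal probabilities. It earns $1$ if $s\ge1$ and $1/2$ if $s=0$. Action $0$ leads to $\max\{s-1,0\}$ and earns nothing. Action $1$ is optimal everywhere, with a uniform gap. Let $\pi_b$ be independent of the state, with load $\ell=\pi_b(1)/(2\pi_b(0))\le1$.

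For $x=(0,1)$ we have $\mu_x(s,1)=\ell^s$, and $\rho(x,(s,1))$ is proportional to $(\gamma/(2-\gamma))^s$. Also $0<v(x)<\infty$, because $\sigma(s,1)\ne0$ only for $s=0$. By Theorem~\ref{th:iff}, the CLT with variance $v(x)$ holds from every bounded initialization if and only if
\[
\ell>\Big(\frac\gamma{2-\gamma}\Big)^2 .
\]
It holds in the null recurrent case $\ell=1$. It fails for small $\ell$, although the chain is then geometrically ergodic and $v(x)$ is finite.
\end{example}

\subsection{Moment bounds for Q-learning}\label{sec:mom}

The remainder in Theorem~\ref{th:strong} is controlled by the following bound on the last iterate.

\begin{theorem}\label{th:moments}
Assume A\ref{a1}--A\ref{a3} and let $0<b<\omega/2$. For every $x\in\X$ and every real $k>0$,
\[
\sup_{j\ge k}|Q^j(x)-Q^\star(x)|=\cO\big(\min\{k^{-\beta},\ \cE_b(x,k)\}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mom}.

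\paragraph{Discussion}
The first bound requires no gap or coverage condition. It shows that $k$ visits to a pair give a polynomially small error there, however little of the MDP has been seen. Under the assumption $\Gamma<\infty$ of Corollary~\ref{cor:rect}, the second bound is of order $k^{-b}$. This approaches the exponent $\omega/2$ obtained in \cite{RSUN} for finite ergodic models.

\section{Conclusion}

We have extended the Gaussian approximation for asynchronous Q-learning to recurrent chains on countable state spaces. Under a positive optimality gap, we have characterized when the CLT holds from every bounded initialization. Three questions remain open. First, we have not tracked the dependence of the constants on the horizon, and our argument does not give a polynomial dependence. Second, our exponent matches that of \cite{RSUN} up to an arbitrarily small loss, but we do not know whether the exponent $1/4$ of \cite{Liu2} holds with local constants. Third, when the gaps tend to zero, we have only shown that \eqref{eq:C} is sufficient.

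\appendix

\section{Proof of Theorem~\ref{th:moments}}\label{app:mom}

Write $\Delta_t=Q_t-Q^\star$ and $\Delta^k=Q^k-Q^\star$. For $u>0$ put
\[
\psi_u(y)=\min\big\{1,(u\mu(y)\kappa(y)^\nu)^{-1}\big\}.
\]
Then $\cE_b(x,u\mu(x))=\rho\psi_u^b(x)$, and $\psi_u\le\psi_{u'}\le(u/u')\psi_u$ for $u'\le u$.

Let $z=(s,a)$ with $\rP(s\mid y)>0$. By \eqref{eq:R},
\begin{equation}\label{eq:nbr}
\frac1{\mu(z)}\le R(y,z)\le\frac1{\upi\,\mu(y)\rP(s\mid y)}.
\end{equation}
Consequently, for every integer $k\ge1$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:lag}
\one\big\{N_{\tau_k(y)}(z)<(1-\eta)k\mu_y(z)\big\}=\cO\Big(\min\Big\{1,\frac1{\eta^2k\rP(s\mid y)}\Big\}\Big).
\end{equation}
This is trivial if $k\rP(s\mid y)<1$. Otherwise, bound the indicator by $\eta^{-2}$ times the squared relative deviation of the count, and apply Lemma~\ref{lem:clock}.

We may assume that $b\ge1/4$ and that $q$ exceeds a large constant. Fix such a $q$, and put $E_y(k)=\|\sup_{j\ge k}|\Delta^j(y)|\|_q$.

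\paragraph{Step 1: A one-step inequality.}
Let $\epsilon=\min\{1/8,(1-\omega)/2\}$, and let $k\ge k_*$ for a large constant $k_*$. Put $\eta=k^{-\epsilon}\le1/4$ and $k'=\lceil(1-\eta)k\rceil$. Abbreviate $\tau_i=\tau_i(y)$. For $j\ge k$,
\[
\Delta^j(y)=\prod_{i=k'+1}^j(1-\alpha_i)\,\Delta^{k'}(y)+\sum_{i=k'+1}^jw_{ij}\big\{\gamma\rP(V_{\tau_i}-V^\star)(y)+\xi_i\big\}.
\]
Here the weights $w_{ij}=\alpha_i\prod_{l=i+1}^j(1-\alpha_l)$ are deterministic, and $\xi_i=\gamma(V_{\tau_i}(s_{\tau_i+1})-\rP V_{\tau_i}(y))$ are bounded martingale differences.

The first term is at most $C\exp(-k^{1-\epsilon-\omega}/C)$. We have $\sum_iw_{ij}\le1$ and $\max_iw_{ij}\lesssim j^{-\omega}$. Azuma's inequality therefore gives $\|\sum_iw_{ij}\xi_i\|_q\lesssim\sqrt q\,j^{-\omega/2}$. Summing $q$-th powers over $j\ge k$ bounds the $L^q$ norm of the supremum of the noise by $C\sqrt q\,k^{-b}$. Hence
\begin{equation}\label{eq:onestep}
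E_y(k)\le Cq^Ck^{-b}+\gamma\sum_s\rP(s\mid y)\Big\|\sup_{t\ge\tau_{k'}}|V_t(s)-V^\star(s)|\Big\|_q.
\end{equation}
Call $s$ \emph{late} if some $z=(s,a)$ has fewer than $(1-2\eta)k\mu_y(z)$ visits before $\tau_{k'}$. By \eqref{eq:lag} and A\ref{a1}, these events contribute to \eqref{eq:onestep} at most
\[
Cq^C\sum_s\rP(s\mid y)\big(\eta^2k\rP(s\mid y)\big)^{-2/3}\le Cq^Ck^{-1/2},
\]
which we absorb into the first term. If $s$ is not late, then for each $z=(s,a)$,
\begin{equation}\label{eq:notlate}
\sup_{t\ge\tau_{k'}}|\Delta_t(z)|\le\sup\big\{|\Delta^j(z)|:\ j\ge(1-2\eta)k\mu_y(z)\big\}.
\end{equation}

\paragraph{Step 2: The bound $k^{-\beta}$.}
Let $E(k)=\sup_yE_y(k)$. Use $|V_t(s)-V^\star(s)|\le\max_a|\Delta_t(s,a)|$ together with \eqref{eq:nbr} and \eqref{eq:notlate}. For $k\ge k_*$ this gives
\[
E(k)\le Cq^Ck^{-b}+\gamma|\cA|^{1/q}\sup_y\sum_s\rP(s\mid y)\,E\big(\upi\,\rP(s\mid y)k/2\big).
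\]
Jensen's inequality gives $\sum_s\rP(s\mid y)^{1-\beta}\le B^{3\beta/2}$. Since $|\cA|\le1/\upi$, condition \eqref{eq:beta} implies that $\gamma|\cA|^{1/q}(2B^{3/2}/\upi)^\beta\le\gamma_1$ for a constant $\gamma_1<1$ and all large $q$. Take $\Lambda=Cq^C$ with $C$ large enough that $E(k)\le\Lambda k^{-\beta}$ for $k<k_*$, and that the first term above is at most $(1-\gamma_1)\Lambda k^{-\beta}$. The finite number $\sup_{k>0}(E(k)-\Lambda k^{-\beta})_+$ is then at most $\gamma_1$ times itself, so it is zero.

\paragraph{Step 3: The greedy term.}
Define
\[
g_t(s)=V_t(s)-Q_t(s,\pi^\star(s)),\qquad\text{so that}\quad V_t(s)-V^\star(s)=\Delta_t(s,\pi^\star(s))+g_t(s).
\]
This term is nonnegative and bounded. It vanishes unless $|\Delta_t(s,a)|\ge\kappa(s)/2$ for some $a$. Raising the bound of Step 2 to the power $\nu$ gives
\begin{equation}\label{eq:wrong}
\one\Big\{\sup_{j\ge u\mu(s,a)}|\Delta^j(s,a)|\ge\kappa(s)/2\Big\}=\cO\big(\psi_u(s,\pi^\star(s))\big),
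\end{equation}
where we used $\mu(s,a)\ge\upi\,\mu(s,\pi^\star(s))$.

Put $f_u(y)=E_y(u\mu(y))$. For $k=u\mu(y)\ge k_*$, let $u'=(1-2\eta)u$. Then \eqref{eq:onestep}--\eqref{eq:wrong} yield, with a new $\Lambda=Cq^C$,
\[
f_u(y)\le\Lambda\big(\psi_u^b+\Ps\psi_u^b\big)(y)+\gamma\Ps f_{u'}(y).
\]
Thus $\hat f_u=f_u+(\Lambda/\gamma)\psi_u^b$ satisfies
\begin{equation}\label{eq:sub}
\hat f_u(y)\le(2\Lambda/\gamma)\psi_u^b(y)+\gamma\Ps\hat f_{u'}(y).
\end{equation}

\paragraph{Step 4: A supersolution.}
It remains to compensate for the decrease from $u$ to $u'$. Put
\[
F_u=\rho\psi_u^b,\qquad\eta_u(y)=\max\{u\mu(y),k_*\}^{-\epsilon},\qquad\tilde F_u=F_u+8\rho(\eta_uF_u).
\]
We have $\eta_u\le k_*^{-\epsilon/2}\psi_u^{\epsilon/2}$. Lemma~\ref{lem:product}, applied to the sequence $\psi_u(y_h)$, gives $\rho(\eta_uF_u)\le Ck_*^{-\epsilon/2}F_u$, with $C$ independent of $k_*$. Enlarge $k_*$ so that $\tilde F_u\le2F_u$.

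Let $u\mu(y)\ge k_*$, so that $\eta=\eta_u(y)$. Since $b+\epsilon\le1$, we have $\tilde F_{u'}\le(u/u')\tilde F_u\le(1+4\eta)\tilde F_u$. Also $\gamma\Ps\tilde F_u=\tilde F_u-\psi_u^b-8\eta_uF_u$. Therefore
\[
\gamma\Ps\tilde F_{u'}(y)\le\gamma\Ps\tilde F_u(y)+8\eta F_u(y)=\tilde F_u(y)-\psi_u^b(y).
\]
If $u\mu(y)<k_*$, then $\tilde F_u(y)\ge k_*^{-b}$. So we can choose $\Lambda'=Cq^C\ge2\Lambda/\gamma$ such that $\hat f_u(y)\le\Lambda'\tilde F_u(y)$ in that case. Comparing with \eqref{eq:sub}, the finite number $\sup_{u,y}(\hat f_u(y)-\Lambda'\tilde F_u(y))_+$ is at most $\gamma$ times itself. Hence $f_u\le2\Lambda'F_u$. \qed

\section{Linear representation of the averaged error}\label{app:lin}

Fix a pair $o$, normalize $\mu(o)=1$, and put $T_j=\tau_{j+1}(o)$. Let $p$ be as in Theorem~\ref{th:strong}. Put $\lambda=1-\omega<1/2$, and choose $b$ so that
\[
p<\lambda+b<\min\{\omega,1-\omega/2\}.
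\]
Then $0<b<\omega/2$ and $\lambda+b<2/3$. For $\Ps(y,z)>0$ define
\[
\chi_u(y,z)=\max\Big\{\psi_u(y),\ \psi_u(z),\ \min\Big(1,\frac1{u\mu(y)\Ps(y,z)}\Big)\Big\}.
\]
Start the chain $(y_h)$ at $o$, and write $\chi_{u,h}=\chi_u(y_{h-1},y_h)$. Assumption A\ref{a1} gives $\sum_z\Ps(y,z)\chi_u(y,z)^p\lesssim(\psi_u^p+\Ps\psi_u^p)(y)$. Hence
\begin{equation}\label{eq:chi}
\E_\star\sum_{h\ge1}\gamma^h\chi_{m,h}^p\lesssim\cE_p(o,m).
\end{equation}
For a set $G\ni o$, let $\varsigma$ be the first time at which $(y_h)$ leaves $G$, and put
\[
\rho_G(y)=\E_\star\sum_{h<\varsigma}\gamma^h\one\{y_h=y\}.
\]
We state the decomposition for a general process $f_t$, because the proof of necessity uses it as well.

\begin{proposition}\label{prop:dec}
Assume A\ref{a1}--A\ref{a3}. Let $m\ge1$ be an integer, let $0<w\le m$, and let $o\in G\subset\{y:R(o,y)\le m\}$. Let $f_t:\X\to\mathbb R$ be adapted and bounded by a constant. Suppose that $f_t(y)$ changes only when $y$ is visited, and write $f^k(y)$ for its value after $k$ visits. Assume the following.
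\begin{enumerate}
\item[(i)] If $t$ is the $k$-th visit to $y\in G$, then
\[
f^k(y)=(1-\alpha_k)f^{k-1}(y)+\alpha_k\big\{\varepsilon_t+\gamma f_t(s_{t+1},\pi^\star(s_{t+1}))+\gamma g_t(s_{t+1})\big\},
\]
where $\varepsilon_t$ and $g_t$ are either as above or both identically zero.
\item[(ii)] For all $y\in\X$ and $0<u\le w$, we have $\sup_{j\ge u\mu(y)}|f^j(y)|=\cO(\rho\psi_u^b(y))$.
\end{enumerate}
Put $L_T(y,z)=\mu(y)^{-1}\sum_{t<T}\one\{x_t=y\}f_t(z)$ and $S_T(y)=L_T(y,y)$, and let $M_T$ be the noise sum defined in \eqref{eq:M}. Then
\begin{equation}\label{eq:dec}
S_T(o)=\sum_y\rho_G(y)M_T(y)+\gamma\sum_{y\in G,\ z\notin G}\rho_G(y)\Ps(y,z)L_T(y,z)+D_T,
\end{equation}
where
\begin{equation}\label{eq:D}
\max_{T\le T_m}|D_T|=\cO\Big(m\,\E_\star\sum_{1\le h\le\varsigma}\ \sum_{l\ge h}\gamma^l\chi_{m,h}^\lambda\chi_{w,l}^b\Big).
\end{equation}
\end{proposition}

\begin{proof}
In this proof, put $F_u=\rho\psi^b_{\min\{u,w\}}$. Then (ii) holds with $F_u$ for every $u>0$. The function $F_u$ is bounded by $H$, and $F_u\le F_{u'}\le(u/u')^bF_u$ for $u'\le u$.

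Let $z=(s,\pi^\star(s))$ with $\Ps(y,z)>0$, and let $i\ge1$. Apply \eqref{eq:lag} with $\eta=1/2$, followed by (ii) and \eqref{eq:wrong}. We obtain
\begin{align}
\sup_{t\ge\tau_i(y)}|f_t(z)|&=\cO\big(F_{i/\mu(y)}(z)+(i\Ps(y,z))^{-1/6}\big),\label{eq:seen1}\\
\sup_{t\ge\tau_i(y)}g_t(s)&=\cO\big(\chi_{i/\mu(y)}(y,z)\big).\label{eq:seen2}
\end{align}
For $y\in G$, divide (i) by $\alpha_k\mu(y)$ and sum over the visits before $T$. This gives
\begin{equation}\label{eq:local}
S_T(y)=M_T(y)+\gamma\sum_{z\in G}\Ps(y,z)S_T(z)+\gamma\sum_{z\notin G}\Ps(y,z)L_T(y,z)+d_T(y),
\end{equation}
where $d_T(y)=-\cT_1+\gamma(\cT_2+\cT_3+\cT_4)$ and
\begin{align*}
\cT_1&=\frac1{\mu(y)}\sum_{i\le N_T(y)}\frac{f^i(y)-f^{i-1}(y)}{\alpha_i},\\
\cT_2&=\frac1{\mu(y)}\sum_{t<T}\one\{x_t=y\}\big\{f_t(s_{t+1},\pi^\star(s_{t+1}))-\Ps f_t(y)\big\},\\
\cT_3&=\frac1{\mu(y)}\sum_{t<T}\one\{x_t=y\}g_t(s_{t+1}),\\
\cT_4&=\sum_{z\in G}\Ps(y,z)\big\{L_T(y,z)-S_T(z)\big\}.
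\end{align*}
Fix $u\ge m$ and put $k=u\mu(y)\ge1$. We bound the first three terms uniformly over all $T$ with $N_T(y)\le k$. Abbreviate $P_z=\Ps(y,z)$ and $\chi_z=\chi_u(y,z)$. Sums over $z$ are restricted to $P_z>0$.

\paragraph{Bound for $\cT_1$.}
Summation by parts gives $\mu(y)|\cT_1|\lesssim1+\sum_II^\omega\sup_{i\ge I}|f^i(y)|$, where $I$ runs over the powers of two in $[1,k]$. Each supremum is $\cO((k/I)^bF_u(y))$, and $b<\omega$. Hence
\[
\cT_1=\cO\big(u\{k^{-1}+k^{-\lambda}F_u(y)\}\big).
\]

\paragraph{Bound for $\cT_2$.}
Indexed by the visits to $y$, the process $\mu(y)\cT_2$ is a martingale with bounded increments. By \eqref{eq:seen1} and $b<1/2$, the square root of its predictable variation is at most
\[
\sum_z\sqrt{P_z}\sum_I\sqrt I\sup_{t\ge\tau_I(y)}|f_t(z)|=\cO\Big(\sum_z\sqrt{kP_z}\,\big\{F_u(z)+(kP_z)^{-1/6}\big\}\Big).
\]
Considering the cases $kP_z\ge1$ and $kP_z<1$ separately, we see that $(kP_z)^{-1/2}F_u(z)\lesssim\chi_z^{1/2}F_u(z)+(kP_z)^{-2/3}$. Now \eqref{eq:BDG} and A\ref{a1} give
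\[
\cT_2=\cO\Big(u\Big\{k^{-2/3}+\sum_zP_z\chi_z^{1/2}F_u(z)\Big\}\Big).
\]

\paragraph{Bound for $\cT_3$.}
For $i\le k$ we have $\chi_{i/\mu(y)}(y,z)\le(k/i)^{2/3}\chi_z^{2/3}$. By \eqref{eq:seen2}, the compensator of $\mu(y)\cT_3$ is therefore $\cO(k\sum_zP_z\chi_z^{2/3})$. The summands are nonnegative and bounded, so the predictable variation is at most a constant times the compensator. Since $\chi_z\ge1/k$, inequality \eqref{eq:BDG} yields
\[
\cT_3=\cO\Big(u\sum_zP_z\chi_z^{2/3}\Big).
\]

\paragraph{Bound for $\cT_4$.}
This term compares the values of $f_t(z)$ sampled at the visits to $y$ with those sampled at the visits to $z$. The summand with $z=y$ is zero. Fix $z\in G\setminus\{y\}$, put $R=R(y,z)$, and consider all $T$ with $N_T(z)\le u\mu(z)$.

Let $Y_i$ be the number of visits to $y$ between $\tau_i(z)$ and $\tau_{i+1}(z)$, divided by $\mu(y)$. Define $Y_0$ in the same way from the visits before $\tau_1(z)$, and put $\bar Y_i=Y_i-1/\mu(z)$. If $N_T(z)=j$, then for some $Y'\in[0,Y_j]$,
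\[
L_T(y,z)-S_T(z)=\sum_{i=0}^{j-1}f^i(z)\bar Y_i+f^j(z)Y'.
\]
Since $Y_0=\cO(R)$ and $1/\mu(z)\le R$, this is at most
\[
3\max_{j\le u\mu(z)}\Big|\sum_{i=1}^jf^i(z)\bar Y_i\Big|+\cO(R)
\]
in absolute value. Replace $f^i(z)$ by $f^{i-1}(z)$, at a cost of $C\sum_i\alpha_i|\bar Y_i|$. The new sum is a martingale. Indeed, $f^{i-1}(z)$ is known at time $\tau_i(z)$, while $\bar Y_i$ is centered and independent of the past at that time.

Lemma~\ref{lem:clock} and \eqref{eq:BDG} show that, for $I\ge R\mu(z)$,
\[
\Big(\sum_{1\le i\le2I}\bar Y_i^2\Big)^{1/2}=\cO\big(\sqrt{IR/\mu(z)}\big),\qquad\sum_{1\le i\le2I}|\bar Y_i|=\cO(I/\mu(z)).
\]
The indices $i\le R\mu(z)$ therefore contribute $\cO(R)$ to both the martingale and the replacement cost. Split the remaining indices into blocks $(I,2I]$ with $I=2^lR\mu(z)\le u\mu(z)$. By (ii) and \eqref{eq:BDG}, a block contributes $\cO(F_{I/\mu(z)}(z)\sqrt{IR/\mu(z)})$ to the martingale. It contributes $\cO(I^{1-\omega}/\mu(z))$ to the cost. Summing over blocks,
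\[
L_T(y,z)-S_T(z)=\cO\Big(u\Big\{\sqrt{R/u}\,F_u(z)+R/u+(u\mu(z))^{-\omega}\Big\}\Big).
\]
The triangle inequality gives $R\le2m$. Together with \eqref{eq:nbr}, this shows that $R/u\lesssim\chi_z$. Also $1/(u\mu(z))\le\chi_z$.

\paragraph{Summation over pairs.}
Each of the four bounds is $u$ times a nonincreasing function of $u$. For $z\in G$, Lemma~\ref{lem:clock} gives $N_{T_m}(z)/\mu(z)=\cO(m)$. By Lemma~\ref{lem:horizon}, the bounds therefore hold with $u=m$, uniformly over $T\le T_m$. Now use $F_m=\psi_w^b+\gamma\Ps F_m$, $1/k\le\chi_z$, $\lambda<1/2$ and $\lambda+b<\min\{\omega,2/3\}$. We get
\[
\max_{T\le T_m}|d_T(y)|=\cO\Big(m\sum_z\Ps(y,z)\chi_m(y,z)^\lambda\big\{\chi_w(y,z)^b+\rho\psi_w^b(z)\big\}\Big).
\]
The function $S_T$ has finite support, so \eqref{eq:local} can be iterated. This gives \eqref{eq:dec} with $D_T=\sum_y\rho_G(y)d_T(y)$. Bound \eqref{eq:D} follows from $\psi_w(y_l)\le\chi_{w,l}$ and the Markov property of $(y_h)$.
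\end{proof}

The triangle inequality and \eqref{eq:nbr} also give, for $h\ge1$,
\begin{equation}\label{eq:path}
\min\{1,R(o,y_h)/m\}^{2/3}\lesssim\sum_{i=1}^h\chi_{m,i}^{2/3}.
\end{equation}
In particular, for any $G\ni o$, and with $\gamma^\infty=0$,
\begin{equation}\label{eq:exit}
\E_\star\big[\gamma^\varsigma\one\{R(o,y_\varsigma)>m\}\big]\lesssim\E_\star\sum_{1\le h\le\varsigma}\gamma^h\chi_{m,h}^{2/3}.
\end{equation}

\begin{lemma}\label{lem:linear}
Assume A\ref{a1}--A\ref{a3}. For $G=\{y:R(o,y)\le m\}$, the bounds \eqref{eq:lin1} and \eqref{eq:lin2} hold.
\end{lemma}

\begin{proof}
By \eqref{eq:exit} and \eqref{eq:chi}, $\E_\star\gamma^\varsigma\lesssim\cE_p(o,m)$. The first sum in \eqref{eq:lin2} equals $H\E_\star\gamma^\varsigma$. The second is bounded using \eqref{eq:path} and \eqref{eq:chi}; its term $h=0$ is $m^{-2/3}\le\cE_p(o,m)$.

Apply Proposition~\ref{prop:dec} with $f_t=\Delta_t$ and $w=m$. Condition (ii) is Theorem~\ref{th:moments}, and $S_{T_j}(o)=j(\bar Q_j(o)-Q^\star(o))$. Since $|L_T(y,z)|\lesssim N_{T_m}(y)/\mu(y)$, the second term of \eqref{eq:dec} is $\cO(m\E_\star\gamma^\varsigma)$. Lemma~\ref{lem:product} and \eqref{eq:chi} bound \eqref{eq:D} by $\cO(m\cE_p(o,m))$.
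\end{proof}

\section{Proof of Theorem~\ref{th:iff}}\label{app:iff}

We keep the notation of Appendix~\ref{app:lin}, with $x=o$, and omit $o$ from $v$, $v_m$, $\mm$ and $\cE_p$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\cE_p(m)=p\int_1^\infty t^{-p-1}\,\mm(t/m)\,dt.
\end{equation}

\subsection{Sufficiency}

Since $p>1/2$, the condition $\mm(\epsilon)=o(\sqrt\epsilon)$ and dominated convergence give $\cE_p(m)=o(m^{-1/2})$. The functional CLT follows from Theorem~\ref{th:strong} and $v_m\uparrow v$.

To prove \eqref{eq:dettime}, write $\tau_k=\tau_k(o)$ and $N_n=N_n(o)$, and set
\[
\ell_k=\tau_{k+1}-\tau_k,\qquad\zeta_k=\sum_{\tau_k\le t<\tau_{k+1}}\frac{\rho(o,x_t)}{\mu(x_t)}\,\varepsilon_t.
\]
The pairs $(\ell_k,\zeta_k)$ are i.i.d. The martingale isometry gives $\E\zeta_k=0$ and $\E\zeta_k^2=v$. Replacing $\rho(o,\cdot)$ by the weights $\rho_G$ of \eqref{eq:lin1} changes $\zeta_k$ by a centered variable of variance $\sum_y(\rho(o,y)-\rho_G(y))^2\sigma^2(y)/\mu(y)$. This tends to zero as $m\to\infty$, by dominated convergence. The times before $\tau_1$ contribute at most a fixed finite random variable. So \eqref{eq:lin1} and Kolmogorov's inequality yield
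\begin{equation}\label{eq:iid}
m^{-1/2}\max_{j\le m}\Big|j(\bar Q_j(o)-Q^\star(o))-\sum_{k\le j}\zeta_k\Big|\to0\quad\text{in probability}.
\end{equation}
If $\E\ell_1<\infty$, then \eqref{eq:dettime} follows from Anscombe's theorem.

Assume $\E\ell_1=\infty$, and put $a_n=n/\E\min\{\ell_1,n\}$. Then $a_n\to\infty$ and $a_n=o(n)$. Wald's identity and Markov's inequality, applied to truncated excursion lengths, give
\[
\E N_n\le2a_n,\qquad\E(N_{n+t}-N_n)\le2a_t,\qquad\Pb(N_n\le\delta a_n)\le\Pb(\tau_1>n/2)+2\delta.
\]
Thus $N_n/a_n$ is tight in $(0,\infty)$. By \eqref{eq:iid}, it suffices to prove the CLT for $N_n^{-1/2}\sum_{k\le N_n}\zeta_k$.

Fix a large integer $J$. Put $\tilde\tau_k=\tau_1+\sum_{i<k}\ell_i\one\{\ell_i>J\}$ and $\tilde N_n=\#\{k:\tilde\tau_k<n\}$. Since $\tilde\tau_k\le\tau_k\le\tilde\tau_k+Jk$, we have $\tilde N_n\ge N_n$, and $\min\{\tilde N_n,k\}\le N_{n+Jk}$ for every $k$. Take $k$ to be a large multiple of $a_n$, and note that $a_{Jk}=o(a_n)$. It follows that $(\tilde N_n-N_n)/a_n\to0$ in probability. By tightness in Donsker's theorem, we may replace $N_n$ with $\tilde N_n$.

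Let $\zeta_k'=(\zeta_k-\E[\zeta_1\mid\ell_1\le J])\one\{\ell_k\le J\}$. Condition on the sequence $(\tilde\tau_k)$. This fixes $\tilde N_n$ and the set of $k$ with $\ell_k\le J$. For these $k$, the variables $\zeta_k'$ remain i.i.d.\ and centered. Hence
\[
\tilde N_n^{-1/2}\sum_{k\le\tilde N_n}\zeta_k'\xrightarrow{d}\mathcal N(0,\operatorname{Var}\zeta_1').
\]
The differences $\zeta_k-\zeta_k'$ are i.i.d.\ and centered, with variance tending to zero as $J\to\infty$. Kolmogorov's inequality and the tightness of $N_n/a_n$ show that their contribution vanishes in this limit. This proves (a).

\subsection{Necessity}

Constants may now depend on the MDP. Since the gap is uniform, we may set $\kappa\equiv1$ in the definitions of $\psi$, $\chi$, $\mm$ and $\cE_p$. Theorem~\ref{th:strong} then remains valid with a larger constant.

It suffices to show that $\mm(\epsilon)=o(\sqrt\epsilon)$. Indeed, $\sqrt m(\bar Q_m(o)-Q^\star(o))$ then differs from an $\mathcal N(0,v_m)$ variable by a term that tends to zero in probability, and tightness forces $v<\infty$. Suppose, for a contradiction, that $\limsup_m\sqrt m\,\mm(1/m)>0$. We show that the initialization then affects the average at the scale $m^{-1/2}$.

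\paragraph{Step 1: Choice of scales.}
There are $c_1>0$ and infinitely many $m\ge2$ such that
\[
\sqrt m\,\mm(1/m)\ge c_1\max\Big\{1,\ \max_{j\le m}\sqrt j\,\mm(1/j)\Big\}.
\]
This is clear if the sequence is bounded; otherwise, take its record times. For these $m$, we have $\mm(t/m)\lesssim\sqrt t\,\mm(1/m)$ for all $t\ge1$. Put $U=\{y:m\mu(y)\le1\}$ and $\mm_*=\mm(1/m)=\rho\one_U(o)$. By \eqref{eq:fubini},
\begin{equation}\label{eq:scale}
\cE_p(m)\lesssim\mm_*,\qquad\sqrt m\,\mm_*\ge c_1.
\end{equation}

\paragraph{Step 2: An auxiliary recursion.}
Let $J$ and $J'$ be integers, independent of $m$, to be chosen below. Put
\[
G=\{y\notin U:\ R(o,y)\le Jm\}.
\]
Outside $G$, define $f_t(z)=\one\{z\in U,\ N_t(z)\le J'\}$. On $G$, let $f_t$ start from zero and follow (i) of Proposition~\ref{prop:dec} with $\varepsilon_t=g_t=0$.

Let $Q_t'$ be the evaluation recursion with reward $\one_U$, started from $1$. It is at least $1$ on $U$, so $0\le f_t\le Q_t'$ by induction. Its fixed point satisfies $\rho\one_U\le\rho\psi_u^b$ for $u\le m$. By Theorem~\ref{th:moments} and Remark~\ref{rem:eval}, $f_t$ therefore satisfies (ii) with $w=m$, and with constants independent of $J$ and $J'$. We apply Proposition~\ref{prop:dec} with $Jm$ in place of $m$ and $T=T_{Jm}$. Put $\bar f=S_T(o)/(Jm)$.

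Since $\kappa\equiv1$, inequality \eqref{eq:nbr} gives $\chi_{Jm}(y,z)\lesssim1/(Jm\mu(y)\Ps(y,z))$. As $m\mu(y)>1$ on $G$, assumption A\ref{a1} and \eqref{eq:scale} give
\begin{equation}\label{eq:small}
\E_\star\sum_{1\le h\le\varsigma}\gamma^h\chi_{Jm,h}^{2/3}\lesssim J^{-2/3}\sum_{y\in G}\rho(o,y)(m\mu(y))^{-2/3}\lesssim J^{-2/3}\mm_*.
\end{equation}
Choose $\eta\in(0,\lambda)$ with $p<\lambda-\eta+b$. For every $\delta\in(0,1)$,
\[
\chi_{Jm,h}^\lambda\le\delta^\eta\chi_{m,h}^{\lambda-\eta}+\delta^{-2/3}\chi_{Jm,h}^{2/3}.
\]
Insert this in \eqref{eq:D}. Apply Lemma~\ref{lem:product} and \eqref{eq:chi} to the first part, and \eqref{eq:small} to the second. We obtain
\begin{equation}\label{eq:Dsmall}
D_T/(Jm)=\cO\big((\delta^\eta+(\delta J)^{-2/3})\mm_*\big).
\end{equation}

\paragraph{Step 3: A lower bound on $\bar f$.}
The chain $(y_h)$ leaves $G$ no later than it enters $U$, so $\E_\star\gamma^\varsigma\ge\mm_*/H$. By \eqref{eq:exit} and \eqref{eq:small}, exits to pairs $z$ with $R(o,z)>Jm$ contribute at most $CJ^{-2/3}\mm_*$ to $\E_\star\gamma^\varsigma$. Every other exit is to $U$. In particular, $\E_\star\gamma^\varsigma\lesssim\mm_*$.

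Let $y\in G$, and let $z\in U$ with $R(o,z)\le Jm$. Lemma~\ref{lem:clock} gives $N_T(z)=\cO(J)$ and $N_T(y)/\mu(y)=\cO(Jm)$. Also $\E N_T(y)/\mu(y)\ge Jm$, because $Jm$ excursions from $o$ are completed by time $T$. If $J'$ is a large enough multiple of $J$, the Cauchy--Schwarz and Markov inequalities give
\[
\E L_T(y,z)\ge\E\Big[\frac{N_T(y)}{\mu(y)}\one\{N_T(z)\le J'\}\Big]\ge\frac{Jm}2.
\]
In \eqref{eq:dec} we have $M_T=0$ and $L_T\ge0$. Using \eqref{eq:Dsmall}, we conclude that
\[
\E\bar f\ge\Big(\frac1{2H}-C\delta^\eta-C(\delta J)^{-2/3}\Big)\mm_*.
\]
Fix $\delta$ small and then $J$ large, so that $\E\bar f\ge\mm_*/(4H)$. The same decomposition gives $\|\bar f\|_2\lesssim\mm_*$. By the Paley--Zygmund inequality, there is $c_2>0$ such that, along our subsequence,
\begin{equation}\label{eq:PZ}
\Pb\big(\bar f\ge\mm_*/(8H)\big)\ge c_2.
\end{equation}

\paragraph{Step 4: Comparison of initializations.}
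Run all recursions on the same trajectory. Let $X^D$ be the value of $\sqrt{Jm}(\bar Q_{Jm}(o)-Q^\star(o))$ for Q-learning started from the constant $D\ge0$. Monotonicity of \eqref{eq:update} gives $X^D\ge X^0$. By assumption, both variables have the same limit law, so $\E[\arctan X^D-\arctan X^0]\to0$. Together with tightness, this shows that $X^D-X^0\to0$ in probability, for each fixed $D$.

Let $Q_t^{\rm ev}$ be the evaluation recursion with reward $r$, started from $0$. Let $\phi_t$ be the evaluation recursion with zero reward, started from $1$. By induction, Q-learning started from $D$ is at least $Q_t^{\rm ev}+D\phi_t$.

We have $\phi_t(z)\ge\prod_{i\le N_t(z)}(1-\alpha_i)$. Hence $\phi_t\ge c_3f_t$ outside $G$, where $c_3=\prod_{i\le J'}(1-\alpha_i)>0$. Induction extends this inequality to $G$. Theorem~\ref{th:strong} approximates the averages of $Q^{\rm ev}$ and of Q-learning started from $0$ by the same Gaussian variable. Since $\cE_p(Jm)\le\cE_p(m)\lesssim\mm_*$, it follows that
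\[
X^D-X^0\ge\sqrt{Jm}\,\big(Dc_3\bar f-\Xi\big),\qquad\Xi=\cO(\mm_*),
\]
where $\Xi$ does not depend on $D$. Take $D$ to be a large constant. By \eqref{eq:scale}, \eqref{eq:PZ} and Markov's inequality, $\Pb(X^D-X^0\ge c_1)\ge c_2/2$ for infinitely many $m$. This contradiction proves (b). \qed

\section{Auxiliary results}\label{app:aux}

We use the following inequalities \cite{Bur,Hit}. Let $M$ be a martingale started at zero, with increments $d_i$, predictable variation $\langle M\rangle$ and maximum $M^*=\max_j|M_j|$. For $q\ge2$, with absolute constants,
\begin{equation}\label{eq:BDG}
\begin{gathered}
q^{-1}\|M^*\|_q\lesssim\Big\|\Big(\sum_id_i^2\Big)^{1/2}\Big\|_q\lesssim q\|M^*\|_q,\\
\|M^*\|_q\lesssim q\big(\|\langle M\rangle^{1/2}\|_q+\|\max_i|d_i|\|_q\big).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Symmetry and both displayed bounds are immediate for $x=y$, so let $x\ne y$. The number of visits to $y$ in an excursion from $x$ is zero with probability $1-e(x,y)$. Otherwise it is geometric with mean $1/e(y,x)$. Its mean is $\mu(y)/\mu(x)$, so $\mu(x)e(x,y)=\mu(y)e(y,x)$. This proves symmetry, and \eqref{eq:R} follows from $\mathrm K(x,y)\le e(x,y)\le1$.

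For three distinct points, watch the chain only on the set $F$ that they form. The watched chain has stationary law $\mu/\mu(F)$ and the same function $e$. Its mean commute time between $x$ and $y$ is $\mu(F)R(x,y)$ \cite[Chapter 2]{AF}, and commute times satisfy the triangle inequality. When two of the points coincide, the inequality follows from \eqref{eq:R}.

Let $Y$ be the number of visits to $y$ in one excursion from $x$, divided by $\mu(y)$. Then
\[
\E Y=1/\mu(x),\qquad\E Y^j\le j!\,R(x,y)^{j-1}/\mu(x)\quad(j\ge2).
\]
Excursions are independent, so the Bernstein and Doob inequalities give the stated bound for their centered partial sums. The number of visits to $y$ before $\tau_1(x)$ is dominated by the same geometric variable. After division by $\mu(y)$, it contributes $\cO(R(x,y))$.
\end{proof}

\begin{lemma}\label{lem:product}
Let $\lambda,b>0$ and $0<p<\lambda+b$. There is $C=C(\gamma,\lambda,b,p)$ such that every sequence $\chi_h\in[0,1]$ satisfies
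\[
\sum_{0\le h\le l}\gamma^l\chi_h^\lambda\chi_l^b\le C\sum_{h\ge0}\gamma^h\chi_h^p.
\]
\end{lemma}

\begin{proof}
Increasing $p$ if necessary, assume that $p>b$. Put $\eta=\lambda+b-p\in(0,\lambda)$ and $j=l-h$. If $\chi_h^b\ge\gamma^{j/2}$, the summand is at most $\gamma^{j/2}\gamma^h\chi_h^p$. Otherwise $\chi_h^\eta\le\gamma^{j\eta/(2b)}$. Since $\chi_h^{\lambda-\eta}\chi_l^b\le\chi_h^p+\chi_l^p$, the summand is then at most $\gamma^{j\eta/(2b)}(\gamma^h\chi_h^p+\gamma^l\chi_l^p)$. Sum over $h$ and $j$.
\end{proof}

\begin{lemma}\label{lem:horizon}
Let $A(u)$, $u\ge m>0$, be a nonnegative nondecreasing process with $A(u)=\cO(au/m)$ uniformly in $u$. If $U\ge m$ is a random variable with $U=\cO(m)$, then $A(U)=\cO(a)$.
\end{lemma}

\begin{proof}
By monotonicity, $A(U)\le4(U/m)^2\sum_{i\ge0}4^{-i}A(2^im)$. The first factor is $\cO(1)$ and the sum is $\cO(a)$.
\end{proof}

\end{document}
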